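# WHICH BREAKPOINT HISTORIES CAN TRAINING PRODUCE? THREE SAMPLES GIVE THEM ALL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask in which orders the breakpoints of a shallow one-dimensional ReLU network can cross during training. Earlier work realizes, on two training samples, the complete reversals obtained by sweeping straight lines. We show that a third sample removes every restriction. Fix any training set with $n\ge3$ distinct nonnegative inputs, and any sequence of $\ell$ adjacent swaps of $m$ objects. A network of width at most $m+n+12\ell$ has an open set of initializations from which $m$ of its breakpoints perform exactly these swaps over the whole of training, while the loss tends to zero. This holds for gradient flow and for small-step gradient descent. The threshold is sharp: with two such samples, gradient flow misses almost all complete reversals, whatever the width. If the training set may depend on $m$, every complete reversal occurs at width exactly $m$.

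## 1 INTRODUCTION

A shallow ReLU network on the real line has one breakpoint per hidden neuron. Training moves these breakpoints past one another. Anonymous (2026) calls the chronological list of crossings the *breakpoint history*.

On the inputs $\{0,1\}$, that paper realizes every *stretchable* complete reversal, with one common empirical training record. In such a history each pair of breakpoints crosses once, in an order produced by sweeping straight lines. These histories are rare. There are $m^{5m+o(m)}$ of them (Araujo et al., 2026), among $2^{\Theta(m^2\log m)}$ complete reversals (Stanley, 1984).

We ask whether this geometric restriction is a law of training. The same few residuals drive every neuron, so one might expect a small training set to forbid most histories. How many samples are needed before nothing is forbidden?

**Main results. Every history from three samples.** For nonnegative inputs the answer is three, whatever the locations and targets (Theorem 3.1). Every finite sequence of swaps then occurs, including sequences in which a pair crosses many times. It is the entire history of the chosen breakpoints, from initialization to convergence. The number of auxiliary neurons is linear in the number of swaps. With two samples, almost all complete reversals are impossible at every width.

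**Histories without auxiliary neurons.** The first construction stores the history in the initialization. It can also be stored in the data. For each $m$, one training set lets a network of width $m$ perform every complete reversal of all its breakpoints (Theorem 5.1). Both constructions move breakpoints through training inputs. This is necessary: on any training set, almost every complete reversal requires $\Omega(m^2)$ activation changes (Theorem 4.2).

**Relation to prior work.** The closest work is Anonymous (2026), which leaves the full range of histories open. Its realization theorems concern finite time intervals without activation changes, and its three-sample example has one crossing. We know of no earlier realization in the literature of a non-stretchable reversal by training. Unlike that paper, we do not obtain exact equality of records.

Neurons with a common activation pattern obey a common linear equation (Maennel et al., 2018). Williams et al. (2019) describe how the residuals drive breakpoints and how their velocity jumps at a sample. Guo et al. (2026) use neurons that switch off at designed thresholds, steered by changing labels, to prove storage lower bounds. Our labels are fixed, and the switching neurons themselves steer the residual.

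Our convergence estimate is the usual lazy-training argument (Du et al., 2019; Chizat et al., 2019). Moving points differently on the two sides of a ReLU boundary is a standard device in neural ODE control (Ruiz-Balet and Zuazua, 2023), where the control is supplied externally. The mechanism of Section 5 resembles a spring pulled over bumps, as in Prandtl (1928). Our obstruction uses the arrangement of Ringel (1956) and the pattern theorem of Angel et al. (2012), who used a forbidden pattern to show that stretchable reversals are rare.

## 2 MODEL, FLOWS, AND HISTORIES

The training set is $\{(x_i,y_i,\lambda_i)\}$, with distinct inputs and weights $\lambda_i>0$. The network, residuals and loss are

$$f_\theta(x)=c+\sum_j a_j\,\mathrm{ReLU}(w_jx+b_j),\qquad r_i=f_\theta(x_i)-y_i,\qquad L=\tfrac12\sum_i\lambda_ir_i^2 .$$

Put $u_{ji}=w_jx_i+b_j$ and $G_{ik}=1+x_ix_k$. The *gate* $\sigma_{ji}$ is $1$ if $u_{ji}>0$, is $0$ if $u_{ji}<0$, and may be any number in $[0,1]$ if $u_{ji}=0$. A gradient flow (GF) is a locally Lipschitz path satisfying, almost everywhere,

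$$\dot a_j=-\sum_i\lambda_ir_i\sigma_{ji}u_{ji},\qquad(\dot w_j,\dot b_j)=-a_j\sum_i\lambda_ir_i\sigma_{ji}(x_i,1),\qquad\dot c=-\sum_i\lambda_ir_i. \tag{1}$$

The right side is upper semicontinuous with compact convex values, so solutions exist (Filippov, 1988, §7). They are global because $\dot L=-\|\dot\theta\|^2$. Gradient descent (GD) is the Euler scheme for (1), with consecutive iterates joined by segments.

Write $z_j=-b_j/w_j$ for the breakpoint and $v_j=a_j/w_j$. Differentiation gives

$$\dot r_i=-\sum_kK_{ik}\lambda_kr_k,\qquad K_{ik}=1+\sum_j\sigma_{ji}\sigma_{jk}\big(u_{ji}u_{jk}+a_j^2G_{ik}\big), \tag{2}$$

$$\dot u_{ji}=-a_j\sum_k\lambda_kr_k\sigma_{jk}G_{ik}, \tag{3}$$

$$\dot z_j=v_j\sum_i\lambda_ir_i\sigma_{ji}(1+x_iz_j),\qquad \dot v_j=\sum_i\lambda_ir_i\sigma_{ji}\big(z_j-x_i+v_j^2x_i\big). \tag{4}$$

Here $K$ is the empirical neural tangent kernel.

A flow is *regular* if every $w_j$ stays nonzero and, whenever $u_{ji}=0$, the right side of (3) has the same strict sign for $\sigma_{ji}=0$ and $\sigma_{ji}=1$. Each zero of $u_{ji}$ is then an isolated sign change, called an *activation change*. A regular flow is the only flow from its initial point. Indeed, every solution must leave a boundary at once on the same side, and (1) is polynomial between boundaries.

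A *word* on $m$ labels is a sequence $\omega=(p_1,\dots,p_\ell)$ in $\{1,\dots,m-1\}$. The letter $p$ swaps the objects of ranks $p$ and $p+1$. A *complete reversal* is a word that swaps every pair of labels exactly once.

We track neurons $1,\dots,m$ and call the others *auxiliary*. A path *realizes* $\omega$ if:

1. The tracked neurons keep $a_j,w_j>0$ and start with $z_1<\dots<z_m$.
2. Their breakpoints meet only in $\ell$ transverse pair crossings, at distinct interior times, and the $k$-th crossing is at ranks $p_k,p_k+1$.

Transverse means that the one-sided derivatives of the difference have the same strict sign. Auxiliary neurons may have any signs and may cross one another.

## 3 THREE-SAMPLE THRESHOLD

**Theorem 3.1.** *Consider a training set with $n$ distinct nonnegative inputs, unit weights and arbitrary targets.*

*(a) Suppose $n\ge3$. For every word $\omega$ of length $\ell\ge1$ on $m$ labels, some network of width at most $m+n+12\ell$ has a nonempty open set $Y$ of initializations with the following property. From every point of $Y$, GF is regular, converges exponentially to zero loss, and realizes $\omega$ on $[0,\infty)$. The tracked breakpoints stay in an interval that no auxiliary breakpoint enters. GD with any sufficiently small constant rate also converges to zero loss and realizes $\omega$.*

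*(b) Suppose $n\le2$. For all large $m$, at most a fraction $e^{-c_2m}$ of the complete reversals on $m$ labels is realized by any GF, regular or not, at any width. Here $c_2>0$ is an absolute constant.*

**Remark 3.2.** The zero-target training sets on $\{0,1\}$ and $\{0,1,2\}$ studied by Anonymous (2026) lie on opposite sides of the threshold.

**Remark 3.3.** Part (a) uses nonnegativity only for the three largest inputs. Among five real inputs, three are nonnegative or three are nonpositive. Hence (a) holds for *every* unit-weight training set with at least five distinct inputs, after reflecting the input axis if necessary.

We prove (a) here and (b) in Section 4.

### 3.1 A control system that performs every word

The tracked breakpoints will stay near one training input. After rescaling, they obey

$$\frac{d\tau_j}{ds}=(\kappa_j+s)\big(\phi(s)-\mathbf 1[\tau_j<0]\big),\qquad j=1,\dots,m. \tag{5}$$

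All particles share the single control $\phi$.

**Lemma 3.4.** *For every word $\omega$ of length $\ell\ge1$ there are $\kappa_j>0$, initial values $0<\tau_1(0)<\dots<\tau_m(0)$, and a step function $\phi$ on $[0,1]$ with at most $6\ell$ pieces and $\phi(0)=0$, such that the crossings of (5) spell $\omega$. Moreover:*

1. *Each $\tau_j$ has finitely many zeros. Near each zero, either $\phi>1$ throughout or $\phi<0$ throughout.*
2. *Crossings are transverse, and occur away from $\tau=0$ and from the jumps of $\phi$.*
3. *The final positions are distinct and nonzero.*

*Proof.* Work first on $s\ge0$ with $\kappa_j=j$. Suppose the particles are distinct and on one side of $0$. Let labels $i,j$ occupy ranks $p,p+1$. We swap them, and no other pair, using at most six pieces.

*Wait.* Take $\phi=0$ if the particles are positive and $\phi=1$ if they are negative. Nothing moves. Wait until a large time $s_0$.

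*Respace.* In the time variable $s_0(s-s_0)$, system (5) tends as $s_0\to\infty$ to

$$\tau_k'=\phi-\mathbf 1[\tau_k<0].$$

In this limit, $\phi>1$ carries all particles rightward through $0$, and $\phi<0$ carries them leftward. A gap between neighbors changes only while it contains $0$. If the speed before reaching $0$ is $e$ during that time, the speed after it is $1+e$. The gap is therefore multiplied by $1+1/e$.

Make one passage through $0$, with $e=1$ while the gap between $i$ and $j$ contains $0$, and with $e$ very small before and after. This takes three pieces. If that gap now has length $h$, all other gaps exceed $2mh$.

By making a one-piece passage beforehand if necessary, we end on the positive side if $i>j$ and on the negative side if $i<j$. Gaps stay positive throughout. By Lemma A.1, these strict conclusions hold for (5) itself once $s_0$ is large.

*Swap.* Take $\phi=1$ on the positive side, or $\phi=0$ on the negative side, for time $2h$. All particles move away from $0$. The gap between $i$ and $j$ closes at rate $|i-j|\ge1$, so they cross once. Every other pairwise distance exceeds $2mh$ and changes by at most $2(m-1)h$. The particles end distinct and on one side of $0$.

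Repeat for each letter, ending at time $S$. The substitution $(s,\kappa,\tau)\mapsto(s/S,\kappa/S,\tau/S^2)$ preserves (5) and gives the interval $[0,1]$. □

### 3.2 The network generates the control

Call the three largest inputs $x_0<x_1<x_2$, and give the others negative indices. Define two orthogonal vectors supported on the coordinates $1,2$:

$$g=(G_{01},G_{02}),\qquad\rho^*=(G_{02},-G_{01}).$$

By (4), a breakpoint with $w_j>0$ just to the right of $x_0$ is driven by $g\cdot r$. Just to the left, it is driven by $g\cdot r+G_{00}r_0$. Both quantities vanish when $r$ is parallel to $\rho^*$.

We let the residual decay along $\rho^*$ and use this decay as a clock. The clock pushes light auxiliary neurons through $x_1$ at chosen times. Each passage changes $K$ slightly and steers $g\cdot r$.

For a fixed $\beta>0$, write $O_*(\varepsilon^k)$ and $o_*(1)$ for terms bounded on $t\ge0$ by $C\varepsilon^ke^{-\beta t}$ and $o(1)e^{-\beta t}$ as $\varepsilon\to0$.

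**Proposition 3.5.** *There are $\mu,\nu,\beta>0$, depending only on the training set, with the following property. Let $U$ be a step function on $[0,\infty)$ with $R$ jumps, and let*

$$\dot\Phi=(\mu-\nu)\Phi+U,\qquad\Phi(0)=0. \tag{6}$$

*Let the tracked neurons start with $w_j=\varepsilon$, $v_j=O(\varepsilon^3)$ and $z_j=x_0+O(\varepsilon^3)$. For small $\varepsilon$, one can add $n+R$ neurons and choose $c$ so that every resulting GF has path length $O(\varepsilon^{5/2})$, has $K\succeq\beta I$, and satisfies*

$$\begin{aligned}
r&=\varepsilon^3\big(e^{-\mu t}\rho^*+O_*(\varepsilon)\big),\\
G_{00}r_0&=\varepsilon^4\big(-e^{-\mu t}+o_*(1)\big),\\
g\cdot r&=\varepsilon^4\big(e^{-\mu t}\Phi(t)+o_*(1)\big).
\end{aligned} \tag{7}$$

*The added neurons satisfy the regularity condition and have no zero preactivation at $t=\infty$. Their breakpoints stay a fixed positive distance from $x_0$.*

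Appendix B gives the construction and proof.

*Proof of Theorem 3.1(a).* Take the data of Lemma 3.4 and substitute $s=1-e^{-\mu t}$. The control becomes a step function of $t\in[0,\infty)$.

Equation (6) holds $\Phi$ constant when $U=(\nu-\mu)\Phi$. Another constant value of $U$ moves $\Phi$ monotonically to any new value in any prescribed positive time. We can thus replace each jump of the control by a short monotone transition, using $R\le12\ell$ jumps of $U$. By Lemma A.1, for sufficiently short transitions the system

$$\dot\tau_j=\mu e^{-\mu t}(\kappa_j+s)\big(\Phi(t)-\mathbf 1[\tau_j<0]\big) \tag{8}$$

still spells $\omega$ and has properties 1–3 of Lemma 3.4. Fix this $\Phi$.

Put $\alpha=\sum_{i=1}^2\rho_i^*(x_0-x_i)=(x_2-x_1)G_{00}>0$. Initialize the tracked neurons by

$$w_j=\varepsilon,\qquad v_j=\varepsilon^3\frac{\alpha}{\mu}\kappa_j,\qquad z_j=x_0+\varepsilon^7\frac{\alpha}{\mu^2}\tau_j(0),$$

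and apply Proposition 3.5. The length bound gives $w_j>0$, $v_j=O(\varepsilon^{3/2})$ and $z_j-x_0=O(\varepsilon^{3/2})$ for all time. Equations (4) and (7) then give $\dot v_j=\varepsilon^3(\alpha e^{-\mu t}+O_*(\varepsilon))$. Hence

$$v_j=\varepsilon^3\frac\alpha\mu\big(\kappa_j+s+O(\varepsilon)\big)>0,\qquad \dot z_j=v_j\,\varepsilon^4\Big(e^{-\mu t}(\Phi-\sigma_{j0})+o_*(1)\Big).$$

The gate $\sigma_{j0}$ is $1$ for $z_j<x_0$ and $0$ for $z_j>x_0$. So $\mu^2(z_j-x_0)/(\alpha\varepsilon^7)$ obeys (8) up to an error $o_*(1)$ in each of its two velocities.

By Lemma A.1, for small $\varepsilon$ the flow is regular and realizes $\omega$ on $[0,\infty)$. No crossing occurs at a training input. The limit point has zero loss, positive definite $K$, nonzero preactivations and distinct tracked breakpoints. Lemma A.2 supplies the open set $Y$ and the GD statement. □

## 4 TWO-SAMPLE CASE

In a complete reversal, labels $i<j<l$ cross either in the order $ij,il,jl$ or in the opposite order. Give the triple type $+1$ in the first case and $-1$ in the second.

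We use the following classical fact. There is a complete reversal $\omega_R$ of nine labels whose triple types are not the orientations of any nine points in the plane. It is a wiring diagram of the simple non-stretchable arrangement of Ringel (1956); see Björner et al. (1999, Chapter 6).

**Lemma 4.1.** *Nine tracked neurons cannot perform $\omega_R$ during a closed time interval on which their breakpoints avoid all training inputs.*

*Proof.* Suppose they do. Every pair meets, so all nine lie in one component of the complement of the inputs and have the same gates. By (1), the vectors $(a_j,w_j,b_j)$ solve one linear equation with trace zero. The determinant of any three is constant. Dividing by $w_iw_jw_l>0$ shows that the orientation

$$D_{ijl}=(v_j-v_i)(z_l-z_i)-(z_j-z_i)(v_l-v_i)$$

of the planar points $(v_j,z_j)$ has constant sign.

For $i<j$, let $e_{ij}$ be the sign of $v_j-v_i$ when $i$ and $j$ cross. It is nonzero by (4) and transversality. At the crossings $ij$, $il$ and $jl$, the value of $D_{ijl}$ is, respectively,

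$$(v_j-v_i)(z_l-z_i),\qquad(v_l-v_i)(z_i-z_j),\qquad(v_l-v_j)(z_i-z_l).$$

In each product, the sign of the second factor is the type of the triple. Thus $e_{ij}=e_{il}=e_{jl}$ for every triple, so all these signs agree. After a reflection if necessary, the points $(v_j,z_j)$ have the triple types as their orientations. This is a contradiction. □

A *pattern* is an initial segment of a complete reversal. It *occurs* in a word at the rectangle $[i,j]\times[a,b]$ if two conditions hold. The letters among $p_i,\dots,p_j$ that lie in $[a,b]$ spell the pattern shifted by $a-1$, and none of $p_i,\dots,p_j$ equals $a-1$ or $b+1$.

Angel et al. (2012, Theorem 1.1) prove that each pattern has constants $c_1,c_2>0$ with the following property. For large $m$, all but a fraction $e^{-c_2m}$ of the complete reversals contain at least $c_1m^2$ occurrences at pairwise disjoint rectangles. Apply this to $\omega_R$ followed by the letter $9$. Call a reversal *rich* if it has that many disjoint occurrences.

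In a realized history, an occurrence involves the ten neurons at ranks $a,\dots,a+9$, from the $i$-th crossing to the $j$-th. A given neuron at a given time belongs to at most two of the disjoint occurrences. Indeed, if the latest crossing is the $k$-th and leaves that neuron at rank $p$, the rectangle must contain $(k,p)$ or $(k,p-1)$. Lemma 4.1 now gives the following.

**Theorem 4.2.** *On any training set and at any width, a regular GF realizing a rich reversal has at least $c_1m^2/2$ activation changes among its tracked neurons.*

*Proof of Theorem 3.1(b).* Let the inputs be $x_0<x_1$. By (2), $K_{01}\ge1$ and

$$\frac{d}{dt}(r_0r_1)=-(K_{00}+K_{11})r_0r_1-K_{01}(r_0^2+r_1^2).$$

If $r(0)=0$, nothing moves. Otherwise $r$ never vanishes, and $r_0r_1\exp\int(K_{00}+K_{11})$ is strictly decreasing. Thus $r_1$ has at most one zero.

Divide the line into the zones $(-\infty,x_0]$, $(x_0,x_1)$ and $[x_1,\infty)$. A tracked breakpoint in the middle zone has velocity $v_jr_1(1+x_1z_j)$, which has the sign of $r_1$. Its zone is therefore monotone before the zero of $r_1$ and monotone after it. In total there are at most $4m$ zone changes.

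Suppose a rich reversal is realized and $c_1m^2>8m$. Some occurrence has no zone change among its ten neurons. They are linked by crossings, so they lie in one zone. There are three cases.

- In the right zone, breakpoints are stationary and cannot cross.
- In the middle zone, Lemma 4.1 gives a contradiction.
- In the left zone, the tenth breakpoint is strictly to the right of the other nine while they perform $\omega_R$. Those nine avoid $x_0$, and Lemma 4.1 applies again.

For one sample, call its input $x_1$. Its residual never changes sign. The same argument applies with any $x_0$ slightly smaller than $x_1$ as a zone boundary. □

## 5 NO AUXILIARY NEURONS

**Theorem 5.1.** *For every $m\ge2$ there is a finite training set with the following property. For every complete reversal $\omega$ on $m$ labels, the network of width $m$ has a nonempty open set of initializations from which GF is regular and realizes $\omega$ on a finite interval. GD with any sufficiently small constant rate also realizes $\omega$.*

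**Remark 5.2.** All sample weights but one equal $1$. The remaining weight can be an integer, so it can be replaced by repetitions of that sample.

A *profile* is a compactly supported step function $H$ with $|H|\le1/4$. Appendix C constructs training sets on which the rescaled breakpoints approach the solutions of

$$\tau_j'=(1-\delta j)\Big(1+H(\tau_j)-\vartheta\sum_{k=1}^mH(\tau_k)\Big),\qquad\vartheta=\frac1{m+1}. \tag{9}$$

The jumps of $H$ are training inputs. The coupling comes from the heavy sample, which holds one prediction nearly fixed. We take $0\le\delta\le1/(4m)$. All speeds are then positive and piecewise constant, so solutions are unique.

### 5.1 Changing the gaps

A *configuration* is a vector $\tau_1<\dots<\tau_m$, taken modulo translation. A profile acts on configurations: start the particles to its left and wait until all have passed it.

Two different pairs have the same distance only on a *wall* $\tau_a+\tau_d=\tau_b+\tau_c$, where $a<b\le c<d$. Let $\mathcal U$ be the set of configurations on at most one wall. It is a convex open set with finitely many codimension-two subspaces removed. Hence it is open, dense and connected.

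**Lemma 5.3.** *Let $\delta=0$. Any configuration in $\mathcal U$ can be taken to any other by a profile, with no two particles meeting.*

*Proof.* The quantity $\tau_j'-H(\tau_j)$ does not depend on $j$. The configuration therefore changes by the vector $\big(\int H(\tau_j)\,ds\big)_j$.

Put $V(h)=1+(1-\vartheta)h$. Consider a bump of height $h$ and width $\Lambda$. A particle that passes it while all others are at height zero has speed $V(h)$ and gains $h\Lambda/V(h)$.

Suppose no other pair has the distance $\tau_k-\tau_j$, where $j<k$. Place bumps of heights $h,h'\in\{\pm1/4\}$ on $[0,\Lambda]$ and $[D,D+\Lambda]$, with

$$D=\tau_k-\tau_j+h\Lambda/V(h).$$

All distances change by $O(\Lambda)$. For small $\Lambda$, no particles meet, and only $j$ and $k$ can be on bumps at the same time. Particle $k$ passes the first bump alone and is then exactly $D$ ahead of $j$. So $j$ enters the first bump just as $k$ enters the second.

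They are both on bumps for a time $T$ proportional to $\Lambda$. If $j$ spends time $T_j$ on the first bump, then $\Lambda=V(h)T_j-\vartheta h'T$. The corresponding identity holds for $k$ on the second bump. Every other passage is made alone. Modulo translation, the configuration changes by exactly

$$\vartheta hh'T\Big(\frac{e_j}{V(h)}+\frac{e_k}{V(h')}\Big),$$

where $e_j,e_k$ are coordinate vectors.

Equal heights give the direction $e_j+e_k$. The two choices of opposite heights give independent directions, and a positive combination of them is $-(e_j+e_k)$. These three directions positively span the plane of $e_j,e_k$. Every small positive multiple of each is available, uniformly near the given configuration.

In $\mathcal U$, all indices but at most one belong to a pair with an unrepeated distance. Indeed, on a single wall the only repeated distances belong to $ab,cd,ac,bd$. The pair $ad$ is available, as is $bc$ when $b<c$, and so is every pair containing another index. The available directions therefore positively span $\mathbb R^m$ modulo translation.

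Placing such pairs of bumps far apart adds their effects. Each point of $\mathcal U$ thus has a neighborhood in which any configuration can be taken to any other. Connectedness finishes the proof. □

### 5.2 Assembling a reversal

*Proof of Theorem 5.1.* Let $N=\binom m2$. The $k$-th swap of $\omega$ exchanges labels $i<j$, with $i$ on the left beforehand. Choose labeled positions $C_k\in\mathbb R^m$ in the order preceding that swap. Make the gap between $i$ and $j$ smaller than $1$ and all other gaps larger than $m$.

Along the segment from $C_k$ to $C_k'=C_k-(1,2,\dots,m)$, exactly the pair $i,j$ crosses. Choose $C_k$ generically, so that both endpoints lie in $\mathcal U$ after sorting.

The vectors $C_k'$ and $C_{k+1}$ have the same order. At $\delta=0$ the particles are interchangeable, so Lemma 5.3 gives a profile $H_k$ taking the first to the second. For $\delta>0$, put

$$H(\tau)=\sum_{k=1}^{N-1}H_k(\tau-k/\delta).$$

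Run (9) from $C_1$ until the leading particle reaches $N/\delta$.

Let $\delta\to0$ and argue by induction on $k$. The $k$-th flat stretch takes time $1/\delta+O(1)$, at speeds $1-\delta j$. Modulo translation, it takes $C_k+o(1)$ to $C_k'+o(1)$ and produces exactly the $k$-th swap. Passing $H_k$ takes bounded time. By Lemma C.1, it produces no meeting and ends at $C_{k+1}+o(1)$. So (9) spells $\omega$ for small $\delta$, with every crossing on a flat stretch.

There are finitely many reversals. Choose one $\delta$ for all of them, and translate their profiles and runs to disjoint intervals of $(0,\infty)$. Apply Proposition C.2 to the sum of these profiles, and then apply Lemma A.2. □

## 6 FURTHER REMARKS

**Records.** The record of Anonymous (2026) consists of the predictions, loss, kernel, parameter norm, gradient norm and Hessian spectrum. Any finite family of words in Theorem 3.1(a) can be realized with records that agree within any tolerance, at all times where they are defined. To see this, equalize the widths with small inactive neurons. Uniformly in time, the parameter vectors differ by $o(1)$, and the residuals and gradients are $o(1)$. The kernels differ by $O(\varepsilon)$, by (11). The Hessian spectrum is that of $K$, padded with zeros, up to $O(\|r\|)$.

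**Residual oscillations.** Williams et al. (2019, Section 3.1) raise the problem of controlling the residual oscillations that orient breakpoint motion. In our finite-width setting with two samples, the drift just to the right of $x_0$ changes sign at most once. With three samples, (7) lets it change sign a number of times proportional to the width.

**Computational complexity.** Deciding whether a complete reversal can be realized on two samples, at a prescribed state and without activation changes, is $\exists\mathbb R$-complete (Anonymous, 2026, Theorem H.1). In the settings of Theorems 3.1(a) and 5.1, the answer is always yes.

## 7 DISCUSSION

Planar geometry constrains breakpoints only while they avoid the training inputs. Two nonnegative samples allow too few passages through the inputs to escape this constraint. Three allow arbitrarily many, and the network can schedule them itself.

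The constructions are finely tuned, and the crossings occur at small spatial scales. We make no claim about how often they arise from standard initializations. We have not classified training sets with at most four inputs of mixed signs. We also leave open how many samples Theorem 5.1 needs, and whether it extends to words with repeated crossings.

## REPRODUCIBILITY STATEMENT

All arguments are in the main text and Appendices A–C. The external inputs are Ringel's arrangement, the pattern theorem stated in Section 4, and standard existence and compactness results for differential inclusions. No numerical experiment or formal verification is used.

## REFERENCES

O. Angel, V. Gorin, and A. E. Holroyd. A pattern theorem for random sorting networks. *Electronic Journal of Probability* 17(99), 2012.

Anonymous. What empirical training dynamics do not determine: ReLU histories and robust prediction separation. Submission to ICLR 2027, 2026.

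I. Araujo, A. E. Black, A. Burcroff, Y. Gao, R. A. Krueger, and A. McDonough. Realizable standard Young tableaux. arXiv:2302.09194v2, 2026.

A. Björner, M. Las Vergnas, B. Sturmfels, N. White, and G. M. Ziegler. *Oriented Matroids*. Cambridge University Press, second edition, 1999.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. In *NeurIPS*, 2019.

S. S. Du, X. Zhai, B. Póczos, and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. In *ICLR*, 2019.

A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

J. Guo, Y. Sun, J. Yang, and F. B. Prinz. How many bits do activation crossings reveal in ReLU training? arXiv:2612.21363, 2026.

H. Maennel, O. Bousquet, and S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.

L. Prandtl. Ein Gedankenmodell zur kinetischen Theorie der festen Körper. *Zeitschrift für Angewandte Mathematik und Mechanik* 8, 1928.

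G. Ringel. Teilungen der Ebene durch Geraden oder topologische Geraden. *Mathematische Zeitschrift* 64, 1956.

D. Ruiz-Balet and E. Zuazua. Neural ODE control for classification, approximation, and transport. *SIAM Review* 65(3), 2023.

R. P. Stanley. On the number of reduced decompositions of elements of Coxeter groups. *European Journal of Combinatorics* 5, 1984.

F. Williams, M. Trager, C. Silva, D. Panozzo, D. Zorin, and J. Bruna. Gradient dynamics of shallow univariate ReLU networks. In *NeurIPS*, 2019.

## A STABILITY OF PASSAGES AND HISTORIES

Let $I=[0,T]$ with $T\le\infty$, where values at $\infty$ mean limits. An absolutely continuous function $\tau$ *follows* $F_\pm\in L^1(I)$ if, almost everywhere, its derivative is $F_+$ where $\tau>0$, is $F_-$ where $\tau<0$, and lies between them where $\tau=0$.

**Lemma A.1** (Transverse passages). *Let $\tau$ follow $F_\pm$, have finitely many zeros, and be nonzero at both ends of $I$. Let $\tau^k$ follow $F^k_\pm$, with $F^k_\pm\to F_\pm$ in $L^1$ and $\tau^k(0)\to\tau(0)$. Suppose each zero of $\tau$ has a neighborhood on which $F_\pm$, and $F_\pm^k$ for large $k$, take values in one compact interval avoiding $0$. Then $\tau^k\to\tau$ uniformly. For large $k$, it has one zero near each zero of $\tau$ and no others.*

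*Suppose several such limits spell a word, with distinct endpoint values and transverse crossings away from $0$. If their fields are continuous and converge uniformly near the crossing times, then for large $k$ the approximants spell the same word.*

*Proof.* Let $T_1$ be the first zero. For each $h>0$, integration of a single field gives uniform convergence on $[0,T_1-h]$. By symmetry, suppose the fields lie in $[C_1,C_2]\subset(0,\infty)$ near $T_1$. For small $h$ and large $k$, we have $\tau^k(T_1-h)\in(-2C_2h,0)$. Thus $\tau^k$ vanishes before $T_1+2C_2h/C_1$. It is strictly increasing on the neighborhood, so this zero is unique there, and it tends to $T_1$. Restart the integration at that zero and repeat.

For the second statement, uniform convergence excludes meetings away from the crossing times. Near a crossing, the relevant difference changes sign and has derivative bounded away from zero. □

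**Lemma A.2** (Open sets and GD). *Let a regular GF realize $\omega$ on $[0,T]$, with no crossing at a training input. Then GF from every nearby initialization is regular and realizes $\omega$. GD from these initializations also realizes $\omega$ at all sufficiently small rates. The paths are uniformly close to the original one.*

*This extends to $T=\infty$, with exponential convergence, if the flow tends to a zero-loss point with $K\succ0$, nonzero preactivations and input weights, and distinct tracked breakpoints with $a_j>0$.*

*Proof.* Let the initial error and the rate tend to zero. Every subsequential uniform limit of the flows or GD polygons solves (1) (Filippov, 1988, §7). The regular flow is unique, so the paths converge to it uniformly on $[0,T]$.

Regularity is an open condition on the parameters. Near a crossing, the gates of the two neurons are constant, so their relative velocity is continuous in $\theta$. It keeps its strict sign along nearby flows and polygons. Each crossing therefore persists, and uniform closeness excludes others.

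For $T=\infty$, take a small ball around the limit on which the gates, tracked signs and tracked order are constant and $K$ is uniformly positive definite. In this ball, $\sqrt L$ decays exponentially under GF and small-step GD. The parameter speed is $O(\sqrt L)$, so the remaining path length is also $O(\sqrt L)$. A run that comes close enough to the limit therefore stays in the ball and converges. Apply the finite-time statement with $T$ large. □

## B PROGRAMMING THE RESIDUAL

We prove Proposition 3.5. Split the sample indices into $P=\{i\le0\}$ and $Q=\{1,2\}$. Vectors and matrices on either block are extended by zero.

### B.1 Constants

Direct expansion gives

$$A_0:=-G_{12}\rho_2^*=G_{12}G_{01}>0,\qquad A_1:=-G_{11}\rho_1^*-G_{12}\rho_2^*=(x_1-x_0)(x_2-x_1)>0.$$

On $Q$, put

$$\Delta=\begin{pmatrix}G_{11}&G_{12}\\G_{12}&0\end{pmatrix},\qquad J=g^\top\Delta\rho^*=G_{02}^2G_{12}-G_{01}A_1.$$

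Nonnegativity of $x_0,x_1,x_2$ gives $G_{02}\ge G_{01}\ge1$ and $G_{12}>A_1$. Hence $J>0$. For the inputs $0,1,2$, these constants are $A_0=3$, $A_1=1$ and $J=2$.

For $k\le1$, let $\zeta_k=(x_k+x_{k+1})/2$ and $\psi_k=\big((\zeta_k-x_i)_+\big)_i$. Together with $e_2$, these vectors form a triangular basis. Set

$$K^0=\mathbf 1\mathbf 1^\top+M_1\psi_1\psi_1^\top+M_2e_2e_2^\top,\qquad M_2=M_1(\zeta_1-x_1)^2+\frac{G_{02}^2-G_{01}^2}{G_{01}G_{02}}.$$

Choose $M_1>0$ so large that $M_2>2\sqrt{G_{22}}\,|y_2-y_1|$. The formula for $M_2$ says that $g^\top K^0\rho^*=0$. Thus $\rho^*$ and $g$ are eigenvectors of the positive definite block $K^0_{QQ}$. Call their eigenvalues $\mu$ and $\nu$.

Let $\chi=(K^0\rho^*)_P$. Its last coordinate is

$$\chi_0=G_{02}-G_{01}+M_1(\zeta_1-x_0)(\zeta_1-x_1)G_{02}>0.$$

Put $B=\sum_{k\in P}M_k\psi_k\psi_k^\top$ with $M_k>0$. It is positive definite on $\mathbb R^P$. As $M_k\to\infty$ for all $k<0$, triangularity gives

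$$(B^{-1}\chi)_0\to\frac{\chi_0}{M_0(\zeta_0-x_0)^2}>0.$$

Fix masses for which this coordinate is positive, and rescale them together so that

$$q:=-B^{-1}\chi\quad\text{satisfies}\quad G_{00}q_0=-1. \tag{10}$$

Let $2\beta>0$ be the least eigenvalue of $K^0+B$. Then $\beta<\min(\mu,\nu)$. Nothing so far depends on $U$.

### B.2 Initialization

*Timers.* Suppose $U$ jumps by $U_k\ne0$ at time $T_k>0$. Add a neuron with

$$w_k=\varepsilon,\qquad a_k=-\operatorname{sign}(U_k)\sqrt{\varepsilon|U_k|/J},\qquad u_{k1}=-\varepsilon^3a_kA\,\frac{1-e^{-\mu T_k}}{\mu}.$$

Here $A=A_0$ if $a_k>0$, and $A=A_1$ if $a_k<0$.

*Fixed-gate neurons.* Add the following $n$ neurons.

- For each $k\in P$, one has preactivation $\sqrt{M_k/\varepsilon}\,(\zeta_k-x)$.
- One has preactivation $\sqrt{M_1}(\zeta_1-x)$ and output weight $0$.
- The last has positive slope and a fixed breakpoint in $(x_1,x_2)$. Its output weight $a$ and its preactivation $u$ at $x_2$ satisfy $u^2+G_{22}a^2=M_2+\varepsilon C_U$. The constant $C_U$ is chosen in Section B.4.

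*Initial residual.* We arrange $r(0)=\varepsilon^3(\rho^*+\varepsilon q)$. Tracked neurons and timers contribute $o(1)$ to the predictions.

First choose $c=y_1+o(1)$ to obtain $r_1(0)$. Next, $r_2(0)$ prescribes the product $au=y_2-y_1+o(1)$. The bound on $M_2$ lets us solve the two equations for $a,u$ with $u\ge\sqrt{M_2/3}$. Finally, solve a triangular system for the output weights of the neurons $k\in P$ to obtain $r_P(0)$. These weights are $O(\sqrt\varepsilon)$.

### B.3 Estimates for all time

Within distance $\varepsilon^2$ of the initialization, the only gates that can change are those of the timers at $x_1$ and of the tracked neurons at $x_0$. For any values of these gates, (2) gives

$$K=K^0+\varepsilon^{-1}B+O(\varepsilon). \tag{11}$$

Thus $\beta I\preceq K\preceq C\varepsilon^{-1}I$. It follows that $r=O_*(\varepsilon^3)$ and

$$\|\dot\theta\|=(r^\top Kr)^{1/2}=O_*(\varepsilon^{5/2}).$$

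The flow never leaves this ball, and its length is $O(\varepsilon^{5/2})$. In particular, the added breakpoints stay away from $x_0$.

Put $\rho=r/\varepsilon^3$. We apply variation of constants three times.

1. By (11), $\dot\rho_P=-\varepsilon^{-1}B\rho_P+O_*(1)$, with $\rho_P(0)=\varepsilon q$. Hence $\rho_P=O_*(\varepsilon)$.
2. Then $\dot\rho_Q=-K^0_{QQ}\rho_Q+O_*(\varepsilon)$. Hence $\rho_Q=e^{-\mu t}\rho^*+O_*(\varepsilon)$.
3. Let $E=\rho_P-\varepsilon e^{-\mu t}q$. Since $Bq+\chi=0$, we have $\dot E=-\varepsilon^{-1}BE+O_*(\varepsilon)$ and $E(0)=0$. Hence $E=O_*(\varepsilon^2)$.

Together with (10), these prove the first two lines of (7). They hold however the timers switch.

### B.4 Switching times and the control

For a timer, put $\pi_k=u_{k1}/(\varepsilon^3a_k(0))$. The length bound gives $a_k(t)/a_k(0)=1+O(\varepsilon^2)$. By (3), for gate value $\sigma\in\{0,1\}$,

$$\dot\pi_k=A_\sigma e^{-\mu t}+O_*(\varepsilon).$$

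The limiting solution increases through zero at $T_k$ and has a positive limit. By Lemma A.1, the timer switches exactly once, regularly, at time $T_k+o(1)$. Its limiting preactivation is nonzero. It switches on if $a_k>0$ and off if $a_k<0$.

Away from the switching times, (2) and the length bound give

$$K_{QQ}=K^0_{QQ}+\varepsilon N(t)+O(\varepsilon^2),$$

$$N(t)=C_Ue_2e_2^\top+\sum_k\frac{|U_k|}{J}\big(G_{22}e_2e_2^\top+\sigma_{k1}(t)\Delta\big).$$

Let $X=g\cdot\rho/\varepsilon$. Then $X(0)=0$, and the estimates of Section B.3 give

$$\dot X=-\nu X+e^{-\mu t}U^\varepsilon(t)+O_*(\varepsilon),\qquad U^\varepsilon(t)=-g^\top K^0q-g^\top N(t)\rho^*.$$

The coefficient of $C_U$ in $U^\varepsilon$ is $G_{01}G_{02}\ne0$. Choose $C_U$, independently of $\varepsilon$, so that $U^\varepsilon(0)=U(0)$. When timer $k$ switches, $U^\varepsilon$ jumps by $U_k$. Thus $U^\varepsilon$ is $U$ with its jump times shifted by $o(1)$.

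By (6), $e^{-\mu t}\Phi$ solves the same equation with $U$ in place of $U^\varepsilon$ and no error term. Therefore $X=e^{-\mu t}\Phi+o_*(1)$. This is the last line of (7). □

## C REALIZING A PROFILE BY TRAINING DATA

**Lemma C.1** (Continuity of the profile system). *Fix a profile and a bounded time interval. Consider a sequence of paths whose coordinate speeds lie in $[1/4,2]$. Suppose they satisfy the integrated form of (9) up to errors tending uniformly to zero, and that their initial values and parameters $\delta$ converge. Then they converge uniformly to the corresponding solution of (9).*

*Proof.* By Arzelà–Ascoli, every subsequence has a uniformly convergent subsequence. Each coordinate of its limit is strictly increasing, so it meets the jumps of $H$ at finitely many times. Dominated convergence shows that the limit solves (9). That solution is unique. □

**Proposition C.2.** *Fix $\delta>0$, a profile supported in $(0,\infty)$, and finitely many finite-time solutions of (9) with positive initial positions. Suppose each spells a word, and $H$ vanishes near every crossing location. Then there is one training set on which regular flows of width $m$ realize all these words, with no crossing at a training input.*

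*Proof.* Let $S$ bound the durations. Let $\xi_1<\dots<\xi_{n-2}$ be the jump locations of $H$, and put $h_i=H(\xi_i-)-H(\xi_i+)$. These numbers sum to zero, and $H(\tau)=\sum_{\xi_i>\tau}h_i$ away from the jumps.

Add $\xi_0=0$ with $h_0=-(m+1)$. Choose $\xi_{n-1}$ larger than all jump locations and all $\tau_j(0)+2S$. The training set consists of

$$(\varepsilon\xi_i,\,-h_i,\,1)\quad(0\le i\le n-2),\qquad(\varepsilon\xi_{n-1},\,0,\,\varepsilon^{-2}).$$

For a given solution, initialize $a_j=1$, $w_j=1/(1-\delta j)$ and $z_j=\varepsilon\tau_j(0)$. Choose $c=O(\varepsilon)$ so that $\gamma:=\varepsilon^{-2}r_{n-1}$ starts at $1$. Along the flow, use the variables $s=t/\varepsilon$ and $\tau_j=z_j/\varepsilon$.

Work on $s\le S$, up to the first exit from the region

$$\tfrac23<\gamma<\tfrac43,\qquad 0<\tau_j<\xi_{n-1},\qquad\|\theta-\theta(0)\|<\tfrac12 .$$

There all weighted residuals are bounded, so $\theta-\theta(0)=O(\varepsilon)$. Consequently,

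$$r_i=h_i+O(\varepsilon)\quad(i\le n-2),\qquad K_{n-1,i}=1+\sum_j\sigma_{ji}+O(\varepsilon)\quad(i\le n-1).$$

Equations (4) and (2) become

$$\tau_j'=(1-\delta j)\big(\gamma+H(\tau_j)\big)+O(\varepsilon), \tag{12}$$

$$\varepsilon\gamma'=-(m+1)\Big(\gamma-1+\vartheta\sum_kH(\tau_k)\Big)+O(\varepsilon). \tag{13}$$

At a jump, $H$ denotes a value between its one-sided limits.

Since $|H|\le1/4$, equation (13) points inward at $\gamma=2/3$ and $\gamma=4/3$. Equation (12) gives speeds in $[1/4,2]$ for every gate value. For small $\varepsilon$ there is therefore no exit, and the flow is regular.

As $\gamma$ is bounded, integrating (13) gives

$$\int_0^s\gamma=\int_0^s\Big(1-\vartheta\sum_kH(\tau_k)\Big)+O(\varepsilon).$$

Substitution in (12) yields the integrated form of (9), with error $O(\varepsilon)$. By Lemma C.1, the rescaled breakpoints converge uniformly to the given solution.

Near a crossing of labels $i<j$, equation (12) gives $\tau_i'-\tau_j'=\delta(j-i)\gamma+O(\varepsilon)>0$. Each crossing persists exactly once, and uniform convergence excludes others. One sufficiently small $\varepsilon$ serves all the given solutions, and we may take $\varepsilon^{-2}$ to be an integer. □
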